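# TIME SERIES IMPUTATION WITHOUT SPARSITY: A SQUARE-ROOT BARRIER AND RECOVERY FOR PRIME LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each value of $f:\mathbb Z_N\to\mathbb C$ is lost independently with probability $p$. Bernfield et al. bounded the error of Fourier $L^1$ imputation when $p\le\gamma_0/\log N$ and $\widehat f$ is concentrated on a set $S$ of size at most $cN/(\log N\log\log N)$. We ask how large $S$ can be when the signal is fixed before the losses occur. If $pN\to\infty$ and $S$ omits at most $\sqrt p\,N/10$ frequencies, we construct a signal with spectrum $S$ whose imputation error is, with high probability, comparable to the signal itself. Conversely, if $N$ is prime and $N^{-1/4}\le p=o(1/\log N)$, their error bounds hold with high probability as soon as $S$ omits $(p\log N)^{c_0}N=o(N)$ frequencies, where $c_0>0$ is absolute. Neither $S$ nor the phases of $\widehat f$ need be random. Both results have counterparts for exact noise removal by Logan's method.

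## 1. Introduction

Throughout, a time series is a function $f:\mathbb Z_N\to\mathbb C$, with Fourier transform
$$\widehat f(\xi)=N^{-1/2}\sum_{x\in\mathbb Z_N}f(x)e^{-2\pi ix\xi/N}.$$
Norms are taken with respect to counting measure, except that $\|f\|_{L^1(\mu)}=N^{-1}\|f\|_1$. When the values on a set $M$ are missing, we impute them by
$$g\in\operatorname{argmin}_u\|\widehat u\|_1\quad\text{subject to}\quad\|u-f\|_{L^\nu(M^c)}\le\delta N^{-1}\|f\|_{L^\nu(M^c)},\tag{1}$$
where $\delta\ge0$ and $\nu\in\{1,2\}$. The usual guarantees for this procedure require almost every frequency to be nearly absent from $f$. We study how many absent frequencies are really needed.

### 1.1. Previous Results

**Definition 1.** A random set is *$p$-generic* if it contains each point independently with probability $p$. For $0\le\epsilon<N$, the transform $\widehat f$ is *$\epsilon$-concentrated* on $S$ if $\|\widehat f\|_{L^1(S^c)}\le\epsilon N^{-1}\|\widehat f\|_1$.

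Our starting point is the following refinement of results in [4].

**Theorem 1** ([2, Theorems 5 and 6]). *There are constants $\gamma_0,C_T>0$ with the following property. Let $M$ be nonempty and generic with $|M|\le\gamma_0N/\log N$, and let $\widehat f$ be $\epsilon$-concentrated on $S$, where*
$$|S|<\frac{N}{16C_T^2\log N\log\log N}.\tag{2}$$
*Then, with probability $1-o_N(1)$, the function $g$ in Equation (1) satisfies*
$$\frac1{|M|}\sum_{x\in M}|f(x)-g(x)|\le\left(\frac{4\epsilon|S|}{N-\epsilon}+\Big(4\big(|S|/N\big)^{1/\nu}+1\Big)\delta\right)\|f\|_{L^1(\mu)}.\tag{3}$$

Under a support condition of the same order, [2, Theorem 8] removes noise whose spectrum is generic.

**Remark 1.** For general $N$ there is little room in Equation (2), because of the Dirac comb obstruction of Candès, Romberg, and Tao [5]. Suppose that $k\mid N$, and assign independent signs to the cosets of the subgroup of order $k$. The resulting signal has at most $N/k$ frequencies. The sign of a coset contained in $M$ can only be guessed. So for any given algorithm, some fixed choice of signs is recovered with probability at most $(1-p^k/2)^{N/k}$. If $N$ has a divisor $k\sim\frac12\log N/\log(1/p)$, exact recovery therefore fails with $|S|=O(N\log(1/p)/\log N)$.

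The guarantee in [5] for a fixed signal loses a logarithm, and the uniform guarantees in [3] also carry logarithmic losses. Chen et al. [6] reach $|S|\le cN$ when $S$ is random. Wright and Ma [18] and Nguyen and Tran [12] correct errors of density close to one in related models, again with randomness in the supports or signs. For prime $N$, Tao's uncertainty principle [16] shows that a signal with known spectrum $S$ is determined by its values off $M$ once $|S^c|\ge|M|$. It gives no guarantee for Equation (1).

We shall use three further results. Below, $C$ denotes an absolute constant that may change from line to line.

**Theorem 2** (Nazarov [11]). *If $\varphi(\theta)=\sum_{j=1}^ka_je^{2\pi im_j\theta}$ with distinct integers $m_j$, and $I\subset\mathbb R/\mathbb Z$ has positive measure, then $\sum_j|a_j|\le(C/|I|)^{k-1}\sup_I|\varphi|$.*

**Theorem 3** (Pham [13, Theorem 1.4]). *Suppose that a family $\mathcal H$ of subsets of a finite set carries a probability measure with $\Pr(U\subset H)\le r^{|U|}$ for all $U$. Give each $H\in\mathcal H$ nonnegative weights on its points, with total one. Let $s\ge1$ be an integer, and let $X$ be $q$-generic with $q\ge Csr$. With probability at least $1-2^{-s}$, there is an $H\in\mathcal H$ for which $H\setminus X$ has weight at most $2^{-s}$.*

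Pham assumes only that $\mathcal H$ is not $r$-small. Our hypothesis implies this by the union bound.

**Theorem 4** (Keller, Lifshitz, and Marcus [8, Theorem 1.5]). *Let $\phi:\{0,1\}^n\to\{0,1\}$ have mean $\alpha>0$ under a biased product measure. Suppose that, for every $k$, fixing any $k$ coordinates multiplies the mean by at most $e^k$. Then the degree-$d$ part of its orthogonal expansion satisfies*
$$\mathbb E|\phi^{=d}|^2\le\alpha^2\big(C\log(1/\alpha)/d\big)^d\qquad\text{for }1\le d\le\tfrac14\log(1/\alpha).$$

### 1.2. Our Results

We begin with an obstruction that applies to every length and every sufficiently large spectrum.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For every $N$, every $0<p<1$, and every $S\subset\mathbb Z_N$ with $|S^c|\le\sqrt p\,N/10$, there is a signal $f$ with $\operatorname{supp}\widehat f=S$ such that, for $p$-generic $M$, with probability $1-O(1/(pN))$ every minimizer in Equation (1) with $\delta=0$ satisfies*
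$$\frac1{|M|}\sum_{x\in M}|f(x)-g(x)|\ge c\|f\|_{L^1(\mu)}.$$

Our main result shows that, for prime $N$, a vanishing proportion of absent frequencies is also enough.

**Theorem 6.** *There are absolute constants $c_0,\gamma_1>0$ with the following property. Let $N$ be prime, let $N^{-1/4}\le p\le\gamma_1/\log N$, and put $\eta=(p\log N)^{c_0}$. Fix a signal $f$ such that $\widehat f$ is $\epsilon$-concentrated on a set $S$ with*
$$|S|\le(1-\eta)N.$$
*Let $M$ be $p$-generic. With probability at least $1-\sqrt{p\log N}$, every minimizer in Equation (1), for either value of $\nu$, satisfies*
$$\frac1{|M|}\sum_{x\in M}|f(x)-g(x)|\le N^{-1/15}\left(\frac{\epsilon|S|}{N-\epsilon}+\delta\right)\|f\|_{L^1(\mu)}.\tag{4}$$
*In particular, Equation (3) holds, and $g=f$ when $\epsilon=\delta=0$.*

The same argument applies to noise removal.

**Theorem 7.** *Let $N,p,\eta$ be as in Theorem 6. Fix $f$ and a set $T$ with $|T|\le(1-\eta)N$. Suppose that $r=f+n$, where $\widehat n$ is supported in a $p$-generic set $M$. With probability at least $1-\sqrt{p\log N}$, every minimizer $m$ of $\|r-u\|_1$ subject to $\operatorname{supp}\widehat u\subset M$ satisfies*
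$$\|m-n\|_{L^1(T^c)}\le4\|f\|_{L^1(T^c)},$$
*and equals $n$ if $f$ is supported in $T$.*

Exchanging time and frequency in Theorem 5 shows that exact noise removal can fail whenever $|T^c|\le\sqrt p\,N/10$. Finally, Theorem 5 is sharp up to a factor $O(\sqrt{\log N})$ for typical spectra.

**Theorem 8.** *Let $pN\to\infty$ and $p\log N\to0$, and put $\tau=C\sqrt{p\log N}$ with $C$ sufficiently large. With probability $1-o_N(1)$, a $\tau$-generic set $E$ has the following property. Each fixed $f$ with $\widehat f=0$ on $E$ is the unique minimizer in Equation (1) with $\delta=0$, with probability $1-o_N(1)$ over an independent $p$-generic $M$.*

**Remark 2.** For prime $N$ and $N^{-1/4}\le p\le(\log N)^{-2}$, the proportion of absent frequencies needed in the worst case thus lies between $p^{1/2}/10$ and $p^{c_0/2}$. We do not determine the exact exponent. When $f$ is not supported in $T$, Theorem 7 bounds the error only on $T^c$.

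**Remark 3.** The proof of Theorem 1 gives one event that serves all signals. This is impossible for $|S|>N/2$. Indeed, if $x\in M$ and $\widehat f=1_S\widehat{1_{\{x\}}}$, then $f-1_{\{x\}}$ is a better competitor than $f$. So the signal must be fixed before $M$ is drawn.

The proof of Theorem 6 has two parts. We first show that functions on a generic set rarely have very small Fourier transforms on $S^c$. Theorem 3 and a determinant inequality reduce this to functions with few nonzero values, where primality lets us apply Theorem 2. We then construct a bounded dual certificate by averaging least squares interpolants over random supersets of $M$.

## 2. Proofs of Theorems

Write $\widetilde h=\sqrt N\,\widehat h$, so that $\langle u,v\rangle=\sum u\overline v=N^{-1}\sum\widetilde u\,\overline{\widetilde v}$. An unmarked norm is the $\ell^2$ norm or the operator norm. Put $e_\xi(x)=N^{-1/2}e^{2\pi ix\xi/N}$.

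For $\omega:\mathbb Z_N\to[0,1]$, define $K_\omega$ by $\widehat{K_\omega h}=\omega\widehat h$, and abbreviate $K_{1_F}$ to $K_F$. The compression of $K$ to $\ell^2(A)$ is denoted by $K|_A$. When $K$ is specified, $R_\lambda(A)$ denotes the inverse of $(K+\lambda)|_A$, extended by zero.

### 2.1. The Obstruction

*Proof of Theorem 5.* Let $E=S^c$ and $\tau=|E|/N\le\sqrt p/10$. Spencer's theorem [14] says that $n$ linear forms in at most $n$ variables, with coefficients in $[-1,1]$, are all $O(\sqrt n)$ at some sign vector. Apply it to the real and imaginary parts of the characters. We obtain $f$ with $\widehat f=\pm1$ on $S$, $\widehat f=0$ on $E$, and $\|f\|_\infty\le A$, where $A$ is absolute.

The variable $Y=\|f1_M\|^2$ has mean $p|S|\ge0.9pN$ and variance at most $A^4pN$. Put $\psi=1_M-p$. Since $K_Ef=0$,
$$Z:=\|\widehat{f1_M}\|_{L^2(E)}^2=\langle K_E(\psi f),\psi f\rangle.$$
The diagonal entries of $K_E$ equal $\tau$, and the squared moduli of all its entries sum to $\tau N$. Hence
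$$\mathbb EZ\le p\tau N,\qquad\operatorname{Var}Z\le A^4(p\tau^2+2p^2\tau)N.$$
Thus $\tau Z$ has mean at most $p^2N/100$ and variance $O(p^3N)$. By Chebyshev's inequality, with probability $1-O(1/(pN))$,
$$Y\ge0.8pN,\qquad\tau Z\le p^2N/25,\qquad|M|\le2pN.$$

The function $u=f1_{M^c}$ is feasible. The Cauchy–Schwarz inequality on $S$ and on $E$ gives
$$\|\widehat g\|_1\le\|\widehat u\|_1\le\sqrt{|S|(|S|-Y)}+\sqrt{\tau NZ}\le|S|-\frac Y2+\frac{pN}5\le|S|-\frac{pN}5.$$
On the other hand,
$$\|\widehat g\|_1\ge\operatorname{Re}\langle\widehat g,\widehat f\rangle=|S|-\operatorname{Re}\langle f-g,f\rangle\ge|S|-A\sum_M|f-g|.$$
The mean error on $M$ is therefore at least $1/(10A)$, while $\|f\|_{L^1(\mu)}\le1$. $\square$

### 2.2. Small Eigenvalues

In Subsections 2.2–2.4, $N,p,\eta$ are as in Theorem 6, and $D=\eta^{-3}$. The notation $X\lesssim Y$ means $X\le\eta^{-C}Y$, with $C$ independent of $c_0$ and of the constant $C_2$ introduced below. We choose $c_0$ small at the end. We then choose $\gamma_1$ so that $\eta$ is as small, and $N$ as large, as we need. Note that $\eta\ge N^{-c_0}$.

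Primality enters only through the next lemma. Passing from a discrete set to a set of positive measure by counting components is an idea of Friedland and Yomdin [7].

**Lemma 1.** *Suppose that $|F|\ge\eta N/8$, that $h$ has at most $k\ge1$ nonzero values, and that $D^k\le N$. Then $\langle K_Fh,h\rangle\ge(2/D)^k\|h\|^2$.*

*Proof.* Put $\beta=\eta/8$ and $Q=\lceil16/\beta\rceil$, and let $x_j$ run over the support of $h$. Dirichlet's theorem gives $1\le t\le Q^k<N$ and integers $m_j\equiv tx_j\pmod N$ with $|m_j|\le N/Q$. Since $N$ is prime, $t$ is invertible and the $m_j$ are distinct. The polynomial $\varphi(\theta)=\sum_jh(x_j)e^{-2\pi im_j\theta}$ satisfies $\varphi(\xi/N)=\widetilde h(t\xi)$.

Let $u^2=2\beta^{-1}\langle K_Fh,h\rangle$. By Markov's inequality, $I=\{|\varphi|\le u\}$ contains at least $\beta N/2$ of the points $\xi/N$. The polynomial $|\varphi|^2-u^2$ has degree at most $2N/Q$. So $I$ is either the whole circle or a union of at most $4N/Q\le\beta N/4$ closed arcs, possibly degenerate. An arc of length $l$ contains at most $lN+1$ grid points, and hence $|I|\ge\beta/4$.

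Theorem 2 gives $\|h\|\le(4C/\beta)^{k-1}u$. The lemma follows for small $\eta$. $\square$

For a set $F$ and $0<\lambda\le1$, define
$$\Delta(A)=\min\big\{\langle(K_F+\lambda)h,h\rangle:\ h(0)=1,\ \operatorname{supp}h\subset A\cup\{0\}\big\}.$$
This quantity decreases as $A$ grows, and it is at most $2$.

**Lemma 2.** *Let $|F|\ge\eta N/4$, and let $X$ be $(\eta/16)$-generic. If $0\in W$ and $D^{|W|}\le N$, then $\mathbb E\Delta(X\cup W)\ge D^{-|W|}$.*

*Proof.* We first change density, in the spirit of Lewis [10]. Among weights $\omega:F\to(0,1]$, extended by zero, choose one minimizing
$$\mathbb E\log\det\big((K_\omega+\lambda)|_X\big)-\frac12\sum_{\xi\in F}\log\omega(\xi).$$
The minimum is attained because the first term is continuous and bounded below. Take $K=K_\omega$, and put $\rho(\xi)=\omega(\xi)\mathbb E\langle R_\lambda(X)e_\xi,e_\xi\rangle$. Differentiation shows that $\rho\le1/2$ on $F$, with equality wherever $\omega<1$. Moreover,
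$$\sum_\xi\rho(\xi)=\mathbb E\operatorname{tr}\big(KR_\lambda(X)\big)\le\mathbb E|X|=\eta N/16.$$
Thus $\omega=1$ on at least $\eta N/8$ points. By Lemma 1, $G:=K|_W\succeq(2/D)^{|W|}I$.

Let $\Sigma(A)=K-KR_\lambda(A)K$. Completing the square gives
$$\langle\Sigma(A)u,u\rangle=\min_{\operatorname{supp}v\subset A}\big(\langle K(u+v),u+v\rangle+\lambda\|v\|^2\big).$$
Hence $0\preceq\Sigma(A)\preceq K$, and $\Sigma$ is decreasing in $A$. By translation invariance, $\mathbb E\Sigma(X)$ is the Fourier multiplier with symbol $\omega(1-\rho)\ge\omega/2$. Therefore
$$Z(A)=G^{-1/2}\,\Sigma(A)|_W\,G^{-1/2}$$
is decreasing in $A$, lies between $0$ and $I$, and satisfies $\mathbb EZ(X)\succeq I/2$.

If $0\preceq Z_1\preceq Z_0$, then $\det(Z_1+t(Z_0-Z_1))$ is a polynomial in $t$ with nonnegative coefficients, and so is convex on $[0,1]$. Averaging over one coordinate of $X$ preserves monotonicity in the others. Applying Jensen's inequality one coordinate at a time, we obtain
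$$\mathbb E\det Z(X)\ge\det\mathbb EZ(X)\ge2^{-|W|}.$$

The least eigenvalue of $Z(X)$ is at least its determinant. If $h$ is supported in $X\cup W$, $h(0)=1$, and $u=h1_W$, it follows that
$$\langle(K_F+\lambda)h,h\rangle\ge\langle\Sigma(X)u,u\rangle\ge(2/D)^{|W|}\det Z(X).$$
Now take the minimum over $h$ and then the expectation. $\square$

**Proposition 1.** *Put $C_1=6002$. Let $\omega:\mathbb Z_N\to[0,1]$ have mean at least $\eta/2$, and let $N^{-1}\le t\le e^{-1}$. Suppose that $A$ is $q$-generic with $q\log(1/t)\le\eta^{C_1}$. Then the expected number of eigenvalues of $K_\omega|_A$ in $[0,t]$ is $\lesssim qNt^{200}$.*

*Proof.* If $t>D^{-5}$, the trivial bound $qN$ suffices. Otherwise choose an integer $k\ge1$ with $D^{-10k}\le t\le D^{-5k}$. Put
$$\lambda=D^{-4k},\qquad L=D^{2000},\qquad F=\{\omega\ge\eta/4\}.$$
Then $|F|\ge\eta N/4$, $K_\omega\succeq(\eta/4)K_F$, and $4t/\eta\le\lambda/2$. Since $L^{-k}\le t^{200}$, it suffices to bound the expected number of eigenvalues of $K_F|_A$ in $[0,\lambda/2]$ by $20qNL^{-k}$.

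Realize $A$ by keeping each point of a $10q$-generic set $A'$ with probability $1/10$. We claim that
$$\Pr\big(\Delta(A')\le D^{-3k}\big)\le L^{-k}.\tag{5}$$
Suppose not. Let $B$ have the law of $A'\setminus\{0\}$ conditioned on this event, and put $r=10qL$. As in the sunflower argument of [1], choose $W$ maximizing $r^{-|W|}\Pr(W\subset B)$. The maximum is at least $1$ and at most $L^{k-|W|}$, so $|W|\le k$. By maximality, the law of $H=B\setminus W$, conditioned on $W\subset B$, satisfies the hypothesis of Theorem 3.

Put $W_0=W\cup\{0\}$. For each possible $H$, choose $h_H$ attaining $\Delta(H\cup W_0)\le D^{-3k}$. Then $\|h_H\|^2\le D^{-3k}/\lambda=D^k$. Lemma 2 gives $\Delta(W_0)\ge D^{-k-1}$, so $h_H$ does not vanish identically on $H$. Give $H$ weights proportional to $|h_H|^2$.

Take $s=\lceil4k\log_2D\rceil\le3\log(1/t)$. Our assumption on $q$ gives $Csr\le\eta/16$. Let $X$ be as in Lemma 2. By Theorem 3, with probability at least $1-D^{-4k}$, some $H$ satisfies
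$$\|h_H1_{H\setminus X}\|^2\le D^{-3k}.$$
Deleting this part of $h_H$ and using $\|K_F+\lambda\|\le2$, we get $\Delta(X\cup W_0)\le6D^{-3k}$. Consequently,
$$\mathbb E\Delta(X\cup W_0)\le8D^{-3k}<D^{-k-1}.$$
This contradicts Lemma 2 and proves Equation (5).

Call $x\in A'$ *bad* if $\Delta(A'-x)\le D^{-3k}$, and *good* otherwise. This inequality does not depend on whether $x\in A'$, so the expected number of bad points is at most $10qNL^{-k}$. Take $K=K_F$, and let $\Pi$ be the spectral projection of $K|_{A'}$ for $[0,\lambda]$. We have $\Pi\preceq2\lambda R_\lambda(A')$, and the diagonal entry of $R_\lambda(A')$ at $x$ is $1/\Delta(A'-x)$. Thus $\|\Pi1_{\{x\}}\|^2\le\beta:=2D^{-k}$ for good $x$.

Let $V$ be the spectral subspace of $K|_A$ for $[0,\lambda/2]$, and let $V_0$ consist of its elements that vanish at all bad points. Every $h\in V_0$ satisfies $\|\Pi h\|^2\ge\|h\|^2/2$. Hence the operator
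$$Y=\sum_{x\in A,\ x\text{ good}}(\Pi1_{\{x\}})(\Pi1_{\{x\}})^*$$
on $\ell^2(A')$ has at least $\dim V_0$ eigenvalues of size at least $1/2$.

Given $A'$, this is a sum of independent positive semidefinite matrices of norm at most $\beta$, with $\mathbb EY\preceq I/10$. The matrix Chernoff estimate [17, Lemmas 3.4 and 5.8] gives
$$\mathbb E[\operatorname{tr}e^{Y/\beta}\mid A']\le|A'|e^{(e-1)/(10\beta)}.$$
It follows that $\mathbb E\dim V_0\le10qNe^{-D^k/7}\le10qNL^{-k}$. Adding the number of bad points bounds $\mathbb E\dim V$ as required. $\square$

Take $K=K_\omega$ as in Proposition 1. If $N^{-1}\le\lambda\le e^{-1}$ and $q\log(1/\lambda)\le\eta^{C_1}$, then
$$\mathbb E\operatorname{tr}R_\lambda(A)^4\lesssim qN,\qquad\Pr\big(\|R_\lambda(A)\|>N^{1/50}\big)\lesssim N^{-3}.\tag{6}$$
The first bound follows by summing over dyadic ranges of eigenvalues. The second is trivial if $\lambda\ge N^{-1/50}$, and otherwise follows from the case $t=N^{-1/50}$. The same case shows that, for $q\le2p$,
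$$\Pr\big(K|_A\not\succeq N^{-1/50}I\big)\lesssim N^{-3}.\tag{7}$$

### 2.3. Bounded Interpolation

Let $U_x$, $x\in\mathbb Z_N$, be independent and uniform on $[0,1]$.

**Lemma 3.** *Let $M=\{x:U_x\le2p\}$ and $M_i=\{x:U_x\le q_i\}$, where $1>q_1\ge\dots\ge q_j\ge2e^4p$. Let $\mathcal A$ be an event determined by $M$ with $\Pr(\mathcal A)\ge N^{-4}$. There is a set $W$ with $|W|\le4\log N$ and $\Pr(\mathcal A,\,W\subset M)>0$ such that every function $\Phi\ge0$ satisfies*
$$\mathbb E\big[\Phi(M_1,\dots,M_j)\mid\mathcal A,\,W\subset M\big]\le2N^{Cp/q_j}\big(\mathbb E\,\Phi(M_1\cup W,\dots,M_j\cup W)^2\big)^{1/2}.$$

*Proof.* Choose $W$ maximizing $e^{-|W|}\Pr(\mathcal A\mid W\subset M)$. Then $|W|\le4\log N$ and $\alpha:=\Pr(\mathcal A\mid W\subset M)\ge N^{-4}$.

Condition on $W\subset M$, which gives $(M_i)$ the original law of $(M_i\cup W)$. Let $\phi$ be the indicator of $\mathcal A$, viewed as a function of $M\setminus W$. Fixing $k$ coordinates to be $1$ multiplies its mean by at most $e^k$, by maximality. Each further coordinate fixed to be $0$ costs a factor of at most $(1-2p)^{-1}\le e$. So Theorem 4 applies to $\phi$.

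Conditioning also on $\mathcal A$ gives $(M_1,\dots,M_j)$ the density $\alpha^{-1}\mathbb E[\phi\mid M_j]$. For $x\notin W$,
$$\mathbb E[1_M(x)-2p\mid M_j]=\frac{2p}{q_j}\big(1_{M_j}(x)-q_j\big).$$
Thus this conditional expectation preserves the orthogonality of different degrees, and multiplies squared norms in degree $d$ by at most $(2p/q_j)^d$. The second moment of the density is therefore at most
$$\sum_{d\ge0}\frac{(Cp\log N/q_j)^d}{d!}+\alpha\cdot\alpha^{-2}\mathbb E\phi^2\le2N^{Cp/q_j}.$$
The last term on the left accounts for $d>\frac14\log(1/\alpha)$, where $(2p/q_j)^d\le\alpha$. The Cauchy–Schwarz inequality finishes the proof. $\square$

Fix $E\subset\mathbb Z_N$ with $|E|\ge\eta N$. With the convention $\inf\emptyset=\infty$, define
$$\|a\|_M=\inf\big\{\|\widetilde y\|_\infty:\ y=a\text{ on }M,\ \operatorname{supp}\widetilde y\subset E\big\}.$$
The infimum is attained when it is finite.

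**Proposition 2.** *Fix $a$ with $\|\widetilde a\|_\infty\le1$, and let $M$ be $p$-generic or $2p$-generic. Then*
$$\Pr\big(\|a\|_M>\tfrac12\big)\le\tfrac12\sqrt{p\log N},\qquad\Pr\big(\|a\|_M>N^{3/50}\big)\le N^{-2}.$$

*Proof.* By monotonicity we may take $M=\{x:U_x\le2p\}$. Let $\gamma=\eta^{C_2}$, where $C_2\ge C_1$ will be fixed in Step 3. By taking $c_0$ small afterwards, we ensure that
$$2p\log N\le\eta\gamma,\qquad\gamma\ge N^{-1/100}.\tag{8}$$
Choose $J$ with $1\le2^{1-J}\log N<2$. Put $\lambda_0=1$ and, for $1\le j\le J$,
$$\lambda_j=N^{-2^{j-J}},\qquad q_j=\frac{\gamma}{\log(1/\lambda_j)},\qquad M_j=\{x:U_x\le q_j\}.$$
Then $M\subset M_J\subset\dots\subset M_1$. Also $\lambda_J=1/N$, $2^{j-1}\le\log(1/\lambda_j)<2^j$, and $\lambda_{j-1}\le e\lambda_j^{1/2}$.

*Step 1: Choice of a weight.* Let $\Omega$ be the compact convex set of weights $0\le\omega\le1_E$ with mean at least $\eta/2$. For $\omega\in\Omega$, put $K=K_\omega$ and $R_j=R_{\lambda_j}(M_j)$. Define
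$$B_{0,0}=I,\qquad B_{j,j}=I-R_jK,\qquad B_{j,i}=\lambda_{j-1}R_jB_{j-1,i}\quad(0\le i<j).$$
Since $\|\lambda_jR_j\|\le1$, induction gives $\|\lambda_jB_{j,i}\|\le2$.

Write $\|B\|_{(s)}=(N^{-1}\mathbb E\operatorname{tr}|B|^s)^{1/s}$. Equation (6) gives $\|R_j\|_{(4)}\lesssim\gamma^{1/4}$, and hence $\|B_{j,i}\|_{(4)}\lesssim1$. By Hölder's inequality,
$$\|B_{j,i}\|_{(2)}\lesssim\beta_{j,i},\qquad\text{where }\beta_{j,j}=1\text{ and }\beta_{j,i}=\gamma^{1/4}\lambda_{j-1}\text{ for }i<j.$$
Consequently, there is $\Gamma\lesssim1$, independent of $\omega$, that bounds the mean over $\xi$ of
$$\Psi_\omega(\xi)=\sum_{j=1}^J\sum_{i=0}^j4^{-j}\beta_{j,i}^{-2}\,\mathbb E\|B_{j,i}^*e_\xi\|^2.$$
The continuous map $\omega\mapsto1_E/(1+\eta\Psi_\omega/(2\Gamma))$ sends $\Omega$ into itself, because $1/(1+z)\ge1-z$. Brouwer's theorem gives a fixed point, which we use from now on. It is deterministic and satisfies $\omega\Psi_\omega\le2\Gamma/\eta$.

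The law of each $B=B_{j,i}$ is invariant under conjugation by translations. Translation by $x$ multiplies $\langle Be_\zeta,e_\xi\rangle$ by $e^{2\pi ix(\zeta-\xi)/N}$. For fixed $\xi$, these entries are therefore orthogonal random variables. For deterministic $u$ with $\|\widetilde u\|_\infty\le1$, we get
$$\mathbb E|\widetilde{Bu}(\xi)|^2=\sum_\zeta|\widetilde u(\zeta)|^2\,\mathbb E|\langle Be_\zeta,e_\xi\rangle|^2\le\mathbb E\|B^*e_\xi\|^2.$$
It follows that, for $j\ge1$ and every $\xi$,
$$\mathbb E\|B_{j,i}u\|^2\lesssim\beta_{j,i}^2,\qquad\omega(\xi)^2\,\mathbb E|\widetilde{B_{j,i}u}(\xi)|^2\lesssim4^j\beta_{j,i}^2.\tag{9}$$

*Step 2: Approximate interpolation.* Put $h_j=B_{j,0}a$. Then $(K+\lambda_j)h_j=\lambda_{j-1}h_{j-1}$ on $M_j$, so
$$K\sum_{j=1}^Jh_j=a-N^{-1}h_J\quad\text{on }M.\tag{10}$$
For $t\in\{1,N^{3/50}\}$, let $\mathcal G_t$ be the event that
$$\|h_i1_M\|^2\le\frac{t^2\gamma^{1/2}\lambda_{i-1}}{\log N}\qquad(1\le i\le J).\tag{11}$$
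The function $h_i$ is supported in $M_i$ and determined by $M_1,\dots,M_i$. Hence $\mathbb E\|h_i1_M\|^2=(2p/q_i)\mathbb E\|h_i\|^2$. Equation (9) and Markov's inequality give
$$\Pr(\mathcal G_1^c)\lesssim\frac{p\log N}\gamma\sum_i2^i\lambda_{i-1}\lesssim\frac{p\log N}\gamma.\tag{12}$$

If $\|R_i\|\le N^{1/50}$ for all $i$, then $\|\lambda_ih_i\|\le1$ implies $\|h_i\|\le N^{1/50}$ for all $i$. One more use of the recursion gives $\|h_i\|\le\lambda_{i-1}N^{2/50}$. Equations (6) and (8) therefore yield
$$\Pr(\mathcal G_t^c)\lesssim JN^{-3}\qquad\text{for }t=N^{3/50}.\tag{13}$$

*Step 3: Pointwise bounds after averaging.* Fix $j$, $\xi$, and a set $W$ with $|W|\le4\log N$. Let $h_i'$ be the function $h_i$ computed from $M_1\cup W,\dots,M_i\cup W$, and put $z_i=h_i'1_{W\setminus M_i}$. The function $h_i'-z_i$ is supported in $M_i$. Restricting the equation for $h_i'$ to $M_i$ gives
$$h_i'=\lambda_{i-1}R_ih_{i-1}'+(I-R_iK)z_i.$$
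By induction,
$$h_j'=B_{j,0}a+\sum_{i=1}^jB_{j,i}z_i.\tag{14}$$
The operators on the right are those of the original sets $M_i$.

Define $\Phi(M_1,\dots,M_j)$ to be $\omega(\xi)|\widetilde{h_j}(\xi)|$ if Equation (11) holds for all $i\le j$ with $W$ in place of $M$, and zero otherwise. We have
$$|\widetilde{B_{j,i}z_i}(\xi)|^2\le\|z_i\|^2\sum_{x\in W}|\widetilde{B_{j,i}1_{\{x\}}}(\xi)|^2.$$
The cutoff in $\Phi$ bounds $\|z_i\|$. Applying Equation (9) to $a$ and to the point masses in Equation (14), we obtain
$$\begin{aligned}\big(\mathbb E\,\Phi(M_1\cup W,\dots,M_j\cup W)^2\big)^{1/2}&\lesssim2^j\beta_{j,0}+2^jt\gamma^{1/4}\sum_{i=1}^j\lambda_{i-1}^{1/2}\beta_{j,i}\\&\lesssim t\gamma^{1/4}j2^j\lambda_j^{1/4}.\end{aligned}$$
By Equation (8), $N^{Cp/q_j}\le\lambda_j^{-1/8}$. For this $\Phi$, the right-hand side in Lemma 3 is thus at most
$$\theta_j:=\eta^{-C_3}t\gamma^{1/4}j2^j\lambda_j^{1/8},$$
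where $C_3$ is absolute and independent of $C_2$. We now fix $C_2$ so large that $\sum_j\theta_j\le t/8$.

Consider the event
$$\mathcal A_{j,\xi}=\Big\{\mathbb E\big[\omega(\xi)|\widetilde{h_j}(\xi)|1_{\mathcal G_t}\mid M\big]>\theta_j\Big\}.$$
Suppose that it has probability at least $N^{-4}$, and take $W$ from Lemma 3. On $\{W\subset M\}$ we have $\omega(\xi)|\widetilde{h_j}(\xi)|1_{\mathcal G_t}\le\Phi$. Hence
$$\theta_j<\mathbb E[\Phi\mid\mathcal A_{j,\xi},\,W\subset M]\le\theta_j,$$
which is absurd. So $\Pr(\mathcal A_{j,\xi})<N^{-4}$.

*Step 4: Exact interpolation.* Outside an event of probability at most $2\Pr(\mathcal G_t^c)+JN^{-3}+\eta^{-C}N^{-3}$, the set $M$ has three properties: $\Pr(\mathcal G_t\mid M)\ge1/2$, no $\mathcal A_{j,\xi}$ occurs, and $K|_M\succeq N^{-1/50}I$. For such $M$, put
$$y_0=\mathbb E\Big[K\sum_{j=1}^Jh_j\ \Big|\ M,\mathcal G_t\Big].$$
Then $\widetilde{y_0}$ is supported in $E$ and $\|\widetilde{y_0}\|_\infty\le2\sum_j\theta_j\le t/4$.

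By Equations (10) and (11), the residual $b=(a-y_0)1_M$ has norm at most $t/N$. The function $y_1=K(K|_M)^{-1}b$ equals $b$ on $M$ and has spectrum in $E$. Also,
$$\|\widetilde{y_1}\|_\infty\le N^{1/2}\|y_1\|\le N^{1/2+1/50}\,t/N\le t/4.$$
Thus $y_0+y_1$ shows that $\|a\|_M\le t/2$. For $c_0$ small enough, Equations (12) and (13) give the two stated probabilities. $\square$

The following estimate takes the place of Talagrand's inequality. It is much weaker in size, but its right-hand side sees only the frequencies in $E$.

**Proposition 3.** *If $M$ is $p$-generic, then with probability at least $1-2/N$ every $h$ supported in $M$ satisfies*
$$\|h\|\le N^{3/10}\Lambda(h),\qquad\text{where }\Lambda(h):=\frac1N\sum_{\xi\in E}|\widetilde h(\xi)|.$$

*Proof.* Write $M=M'\cap M''$, where $M'$ is $2p$-generic and $M''$ is independent and $\frac12$-generic. Put
$$a_\xi(x)=(2\cdot1_{M''}(x)-1)e^{2\pi ix\xi/N}.$$
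The functions $\widetilde{a_\xi}$ are translates of one another. By Hoeffding's inequality, they are bounded by $4\sqrt{N\log N}$ with probability at least $1-4N^{-3}$.

Condition on such an $M''$, and apply Proposition 2 to $M'$ and each normalized $a_\xi$. With probability at least $1-1/N$, for every $\xi$ there is a function $y_\xi$ with spectrum in $E$ that equals $e^{2\pi ix\xi/N}$ on $M$ and satisfies $\|\widetilde{y_\xi}\|_\infty\le N^{29/50}$. Then
$$|\widetilde h(\xi)|=|\langle h,y_\xi\rangle|\le N^{29/50}\Lambda(h).$$
Outside the exceptional event in Equation (7) for $K_E$, we conclude that
$$\|h\|^2\le N^{1/50}\langle K_Eh,h\rangle\le N^{1/50}\|\widetilde h\|_\infty\Lambda(h)\le N^{3/5}\Lambda(h)^2.\qquad\square$$

### 2.4. Imputation and Noise Removal

*Proof of Theorem 6.* Let $E=S^c$, and define $a$ by $\widetilde a=1_S\operatorname{sgn}\widehat f$, with $\operatorname{sgn}0=0$. With probability at least $1-\sqrt{p\log N}$, we have $\|a\|_M\le1/2$, the conclusion of Proposition 3 holds, and $|M|\ge N^{3/4}/2$. Subtracting the interpolant from $a$ gives a function $v$ with
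$$v=0\text{ on }M,\qquad\widetilde v=\operatorname{sgn}\widehat f\text{ on }S,\qquad|\widetilde v|\le\tfrac12\text{ on }E.$$
In particular, $\|v\|\le1$.

Let $h=f-g$ and $b=h1_{M^c}$. For either $\nu$, the constraint implies $\|b\|\le\delta\|f\|_{L^1(\mu)}$. Minimality gives
$$\begin{aligned}0\ge\frac1N\sum_\xi\big(|\widetilde f-\widetilde h|-|\widetilde f|\big)&\ge-\operatorname{Re}\frac1N\sum_S\widetilde h\,\overline{\widetilde v}+\Lambda(h)-2\Lambda(f)\\&\ge-|\langle h,v\rangle|+\tfrac12\Lambda(h)-2\Lambda(f).\end{aligned}$$
Since $\langle h,v\rangle=\langle b,v\rangle$ and $\Lambda(b)\le\|b\|$, we obtain
$$\Lambda(h1_M)\le4\Lambda(f)+3\|b\|.\tag{15}$$
The concentration hypothesis and $\|\widetilde f\|_\infty\le\|f\|_1$ yield
$$\Lambda(f)\le\frac{\epsilon}{N-\epsilon}\cdot\frac1N\sum_S|\widetilde f|\le\frac{\epsilon|S|}{N-\epsilon}\|f\|_{L^1(\mu)}.$$
Finally, Proposition 3 gives
$$\frac1{|M|}\sum_M|h|\le|M|^{-1/2}\|h1_M\|\le\sqrt2\,N^{-3/40}\Lambda(h1_M).$$
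Equation (4) follows because $3/40>1/15$ and $N$ is large. $\square$

*Proof of Theorem 7.* Write $f=\widetilde{f_0}$ and $m-n=\widetilde h$. Then $h$ is supported in the $p$-generic set $-M$. Since $n$ is feasible, $\|\widetilde{f_0}-\widetilde h\|_1\le\|\widetilde{f_0}\|_1$. The derivation of Equation (15), with $E=T^c$ and $b=0$, gives $\Lambda(h)\le4\Lambda(f_0)$ with the stated probability. This is the first assertion. If $f$ is supported in $T$, then $\Lambda(h)=0$, and Proposition 3 forces $h=0$. $\square$

### 2.5. Typical Spectra

*Proof of Theorem 8.* We first use the standard sampling argument for subspaces of $L^1$; compare [15]. Fix $M$ with $|M|\le2pN$, and let $h$ range over functions supported in $M$ with $\|\widetilde h\|_{L^1(\mu)}=1$.

Apply symmetrization and contraction [9], writing $|z|$ as a constant multiple of the average of $|\operatorname{Re}(e^{i\theta}z)|$. Together with $\widetilde h=N^{-1}\widetilde h*\widetilde{1_M}$, this gives
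$$\mathbb E\sup_h\Big|\frac1N\sum_E|\widetilde h|-\tau\Big|\le C\,\mathbb E\max_\zeta\Big|\frac1N\sum_\xi\varepsilon_\xi1_E(\xi)\widetilde{1_M}(\xi-\zeta)\Big|,$$
where the $\varepsilon_\xi$ are independent signs. Each normalized sum on the right has terms bounded by $2p$ and variance at most $2p\tau$. By Bernstein's inequality, the right-hand side is $O(\sqrt{p\tau\log N}+p\log N)=o(\tau)$. By Fubini's theorem, all but an $o(1)$ proportion of the sets $E$ therefore satisfy, with probability $1-o_N(1)$ over $M$,
$$\frac1N\sum_E|\widetilde h|\ge\frac\tau2\|\widetilde h\|_{L^1(\mu)}\qquad\text{for all }h\text{ supported in }M.\tag{16}$$

Fix such an $E$ and a signal $f$ with $\widehat f=0$ on $E$. Let $\widetilde a=\operatorname{sgn}\widehat f$, so that $\|a\|\le1$. Put $\psi=1_M-p$ and $\theta=\sqrt{p/\log N}$. By Bernstein's inequality, the points with $|a(x)|\le\theta$ contribute $O(\sqrt{p\log N})$ to $\|\widetilde{a\psi}\|_\infty$ with probability $1-o_N(1)$. The other points contribute at most $\sum_{|a|>\theta}|a\psi|$, which has mean at most $2p/\theta$ and variance at most $p$. Hence, with probability $1-o_N(1)$, every $h$ supported in $M$ satisfies
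$$|\langle h,a\rangle|=\frac{|\langle h,a\psi\rangle|}{1-p}\le\frac\tau4\|\widetilde h\|_{L^1(\mu)},$$
provided that the constant in $\tau$ is large enough. Combining this with Equation (16), we find that every nonzero such $h$ has
$$\frac1N\sum_\xi\big(|\widetilde f-\widetilde h|-|\widetilde f|\big)\ge\frac1N\sum_E|\widetilde h|-|\langle h,a\rangle|>0.\qquad\square$$
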